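\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf A Sharp Universality Threshold for a Class of Doubly Robust Functionals with Application to Hidden-Variable Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{gyst} enlarged the doubly robust class of \citet{robins08} by letting its two nuisance functions have different arguments, so that they solve integral equations. The product-form bias of this class is regarded as a stronger property than Neyman orthogonality. We determine when it actually is, allowing the analyst to attach independent noise to each observation. For densities of smoothness $s$ in dimension $d$, we prove that \emph{every} functional with a Lipschitz influence function and a quadratic remainder belongs to the class if and only if $s>d$. For remainders of order $1+\gamma$, the condition is $s\gamma>d$. In contrast, if the two arguments must coincide, even the cube of a mean is excluded. We then show that, for densities bounded above and below, the class contains every functional built from the density by sums, products, quotients and integrals, with no smoothness assumption and with well-posed integral equations. This covers the counterfactual mean of every identified interventional distribution in a hidden-variable causal graph. Finally, each of these functionals equals the proximal g-formula of a randomized copy of the data.
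\end{abstract}

\emph{Keywords: Doubly Robust Functionals, Neyman Orthogonality, Mixed Bias, Proximal Causal Inference, Causal Identification}

\section{INTRODUCTION}

Consider estimating a real-valued functional $\psi(P)$ from independent draws from $P$. An estimator based on the influence function (IF) has a bias of second order in the error of a preliminary estimate of $P$. This property, Neyman orthogonality, is shared by essentially all smooth functionals. For some functionals more is true: the bias is exactly a bilinear form in the errors of two nuisance functions, and each nuisance function solves a linear equation that does not involve the other.

\citet{gyst} proposed a general class of this kind. Its moment functions are
\begin{equation}\label{eq:phi}
\phi(V;q,h)=q(V_q)h(V_h)g_1(V)+q(V_q)g_2(V)+h(V_h)g_3(V)+g_4(V),
\end{equation}
with known $g_1,\dots,g_4$. The case $V_q=V_h$ is the class of \citet{robins08}. Allowing $V_q\ne V_h$ brings in functionals from proximal causal inference, instrumental variables and shadow variables. Ghassami et al.\ stress that their product bias does not follow from orthogonality, and they also note that double robustness can depend on the choice of nuisance functions. These two observations lead to a question about the class itself. \emph{If $V_q$, $V_h$ and the $g_i$ may be chosen freely, which orthogonal functionals are still left out?}

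We answer this question for smoothness models, allowing $V$ to contain noise generated by the analyst (Section \ref{sec:main}). If the density has smoothness $s>d$, none is left out. If $s\le d$, there is an orthogonal functional that no choice brings into the class. The threshold differs from the values $d/2$ and $d/4$ familiar from root-$n$ estimation. Noise alone does not produce this universality, since the original class still excludes cubic functionals when noise is allowed.

In Section \ref{sec:causal} we turn to causal inference. An algebraic construction, which needs no smoothness, places every output of the causal identification algorithm in the class. We also show that the proximal counterfactual mean, the motivating example of the class, can express all the functionals above. Proofs are in the Supplementary Materials.

\section{RELATED WORK}

Conditions for double robustness are given by \citet{rr01}, \citet{ceinr}, \citet{ying} and \citet{eg}. They concern a given choice of nuisance parameters, so a negative answer leaves open that another choice succeeds. \citet{ckb} relate orthogonality to pathwise differentiability. The closest work is \citet{rsr}, who characterize the functionals with a product bias in two nuisance functions of a \emph{common} covariate, and observe that nonlinear transformations lead out of that class. For different arguments, later work has studied estimation and local inference for a given member of the class \citep{bennett,grr,gr}. We are not aware of a universality result for this class, or of a smooth functional shown to lie outside it for every choice of nuisance functions.

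For causal graphs with hidden variables, doubly robust estimators are available when the treatment is primal fixable \citep{bns,gn} and for the napkin graph \citep{napkin}. \citet{jtb} treat general identified effects by inserting doubly robust estimators of sequential adjustments into the identifying formula, which combines them nonlinearly. Our construction gives one bilinear moment function for the whole formula, including quotients under integrals over continuous variables.

Our proofs adapt ideas from other fields. The factorization used for Theorem \ref{thm:yes} is modeled on the dual adversary bound for quantum query algorithms \citep{lmrss}, and its decomposition into band-limited pieces follows the theory of operator Lipschitz functions \citep{ap}. Theorem \ref{thm:no} uses the polynomial method \citep{beals}. It is related to the fact that smooth functions on a Hilbert ball need not be uniformly approximable by polynomials \citep{ns}. The block matrices used for Theorem \ref{thm:rational} are the classical linearization of rational expressions \citep{valiant,hmv}.

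\section{THE SIZE OF THE CLASS}\label{sec:main}

Let the observation $O$ have law $P$, with density $p$ relative to a known probability measure $\mu$. We identify $P$ with $p$. In all our models, $p$ is bounded above and away from zero. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for norms under $\mu$, and $\|\cdot\|_\infty$ for the supremum norm.

\begin{definition}\label{def:rep}
A \emph{representation} of $\psi:\cP\to\R$ consists of a random element $V$ with components $V_q,V_h$, and bounded functions $g_1,\dots,g_4$. Here $V$ is a known function of $O$ and of an independent variable with known law, and none of these choices depends on $P$. For each $P\in\cP$ there must be square-integrable $h_P(V_h)$ and $q_P(V_q)$ such that
\begin{equation}\label{eq:mom}
\E_P[g_1h_P+g_2\mid V_q]=0,\qquad \E_P[g_1q_P+g_3\mid V_h]=0,
\end{equation}
and $\psi(P)=\E_P[\phi(V;q_P,h_P)]$. The representation is \emph{regular} if $p\mapsto(h_P,q_P)$ is continuous from the supremum norm to $L_2$.
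\end{definition}

Equations \eqref{eq:mom} are the ones solved by the minimax learners of \citet{gyst}. Expanding $\phi$ shows that, for all square-integrable $q$ and $h$,
\begin{equation}\label{eq:bias}
\E_P[\phi(V;q,h)]-\psi(P)=\E_P[g_1(q-q_P)(h-h_P)].
\end{equation}
In particular, $\psi(P')-\psi(P)=(\E_{P'}-\E_P)[\phi(V;q_{P'},h_P)]$. For a regular representation it follows that, along any segment in the model,
\begin{equation}\label{eq:if}
\frac{d}{dt}\psi(p+tz)\Big|_{t=0}=\int z(o)\,\E[\phi(V;q_P,h_P)\mid O=o]\,d\mu(o).
\end{equation}
Averaging $\phi$ over the noise therefore returns the uncentered nonparametric IF and preserves \eqref{eq:bias}. The noise need not cost any efficiency.

\subsection{A Sharp Threshold}

Let $\mu$ be Lebesgue measure on $[0,1]^d$, and fix $s,R>0$. Let $[f]_s$ be the least constant such that, on every axis-parallel cube of side $\ell$, the function $f$ is uniformly within $[f]_s\ell^s$ of a polynomial of degree at most $\lfloor s\rfloor$. This is a standard form of the H\"older--Zygmund seminorm. Define
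\[
\cP_s=\Big\{p:\ \int p\,d\mu=1,\quad \tfrac12\le p\le2,\quad [p]_s\le R\Big\}.
\]

\begin{definition}
Let $0<\gamma\le1$. A functional $\psi$ on $\cP_s$ is \emph{$\gamma$-orthogonal} if there are bounded functions $D_P$ and a constant $L$ such that, for all $P,P'\in\cP_s$,
\begin{equation}\label{eq:orth}
\big|\E_P[D_{P'}(O)]-\psi(P)\big|\le L\|p-p'\|_\infty^{1+\gamma},\qquad
\|D_P-D_{P'}\|_\infty\le L\|p-p'\|_\infty^{\gamma}.
\end{equation}
\end{definition}

The IF is then $D_P-\psi(P)$. The usual second-order bias is the case $\gamma=1$. Examples are entropy, mutual information, $\int F(p)\,d\mu$ for smooth $F$, and smooth transformations of these.

\begin{theorem}[Universality]\label{thm:yes}
If $s\gamma>d$, every $\gamma$-orthogonal functional on $\cP_s$ has a regular representation with $g_4=0$. Each moment of $h_P$ and $q_P$ is bounded uniformly over $\cP_s$, and $\E[\phi(V;q_P,h_P)\mid O]=D_P(O)$ almost surely.
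\end{theorem}

\begin{theorem}[Separation]\label{thm:no}
If $s\gamma\le d$, there is a $\gamma$-orthogonal functional on $\cP_s$ that has no representation. It also satisfies \eqref{eq:orth} with $\|\cdot\|_2$ in place of $\|\cdot\|_\infty$ throughout.
\end{theorem}

The threshold has the following explanation. Perturb a density by $k$ bumps of height $\epsilon\asymp k^{-s/d}$ with arbitrary signs. Orthogonality lets $\psi$ oscillate freely, by an amount $\epsilon^{1+\gamma}$, between well-separated sign patterns. A member of the class with bounded nuisance norms must instead lie within $O(\epsilon/k)$ of a polynomial of degree $k/100$ in the signs, however ill-posed its equations are. The two sizes agree at $s\gamma=d$.

\begin{remark}
Theorem \ref{thm:no} assumes no uniqueness, continuity or uniform bound for the nuisance functions. Its proof also applies if $qg_2$ and $hg_3$ are replaced by mean-square continuous linear maps of $q$ and $h$. For $\gamma=1$ and $d/2<s\le d$, standard density estimators satisfy $\|\hat p-p\|_2^2=o_p(n^{-1/2})$. The functional of Theorem \ref{thm:no} then has an asymptotically linear cross-fitted one-step estimator, although it has no doubly robust representation.
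\end{remark}

\begin{remark}
\citet{gyst} derive \eqref{eq:mom} from a variation independence assumption. Like \citet{bennett} and \citet{gr}, we take the equations themselves as the definition. Variation independence cannot be added to Theorem \ref{thm:yes}. Indeed, if $h_P=h_{P'}=h$, then $h$ solves the first equation along the segment from $P$ to $P'$, so $\psi=\E[g_3h+g_4]$ is affine there. For a strictly convex functional such as $\int p^2d\mu$, this means that $h_P$ determines $P$. Theorem \ref{thm:yes} thus provides the linear equations and the exact product bias, but not two separately specifiable working models.
\end{remark}

\subsection{The Role of Distinct Arguments}

The next result shows that universality depends on the extension to $V_q\ne V_h$.

\begin{proposition}\label{prop:same}
Suppose $\psi$ has a representation on $\cP_s$ with $V_q=V_h$. If $t\mapsto\psi(p+tz)$ is a polynomial along a nondegenerate segment in $\cP_s$, then its degree is at most two.
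\end{proposition}

For instance, $(\E_P[O_1])^3$ and $\int p^3d\mu$ lie outside the class of \citet{robins08} for every $s$, whatever noise is attached.

\section{CAUSAL EFFECTS WITH HIDDEN VARIABLES}\label{sec:causal}

Theorem \ref{thm:yes} is an existence result. It uses infinite-dimensional noise, and its equations may be ill-posed. Identifying formulas in causal inference have algebraic structure, which gives a more explicit construction.

\subsection{Rational Functionals}

Let $O=(O_1,\dots,O_d)$ have arbitrary state spaces, with $\mu=\mu_1\otimes\dots\otimes\mu_d$. For $0<c<1$, let $\cP^c$ contain all densities with $c\le p\le1/c$. Take finitely many variables $t=(t_1,t_2,\dots)$. Each has a type $l$, meaning that it ranges over the space of $O_l$ with measure $\mu_l$. Let $\pi$ be their product measure.

A \emph{formula} $F_p(t)$ is built by finitely many sums, products, reciprocals and integrations over one variable. Its leaves are known positive functions bounded above and away from zero, and terms $p(t_{i_1},\dots,t_{i_d})$ with $t_{i_l}$ of type $l$. By renaming, we assume that each integration has its own variable, which occurs only under that integral. A \emph{rational functional} is $\psi(P)=\int r_0F_p\,d\pi$, with $r_0$ known and bounded.

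\begin{theorem}\label{thm:rational}
Every rational functional on $\cP^c$ has a regular representation with $g_4=0$. Each nuisance function consists of $J$ functions of $t$, where $J$ is at most a constant times the length of the formula. The nuisance functions are unique and uniformly bounded. The equations are well-posed: there is a constant $K$ such that, for all $P$, $h$ and $q$,
\[
\E_P[h^2]\le K\,\E_P\big[\E_P[g_1h\mid V_q]^2\big],\qquad
\E_P[q^2]\le K\,\E_P\big[\E_P[g_1q\mid V_h]^2\big].
\]
\end{theorem}

The ID algorithm is complete \citep{sp}: whenever a hidden-variable directed acyclic graph identifies the law of $Y^{(a)}$, the algorithm expresses its density through marginals, products and quotients of $p$. This is a formula $F_p(y,a',\dots)$. On laws generated by the graph, it does not depend on any free variable other than the outcome $y$ and the treatment value $a'$. Taking $r_0=y\,I(a'=a)/\mu_A(\{a\})$ gives the following.

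\begin{corollary}\label{cor:id}
Let $Y$ be bounded, let $A$ be a finitely valued treatment vector with $\mu_A(\{a\})>0$, and suppose the graph identifies the law of $Y^{(a)}$. Then the identifying functional for $\E[Y^{(a)}]$ on $\cP^c$ has a representation with all the properties in Theorem \ref{thm:rational}.
\end{corollary}

The resulting IF is that of the formula in the unrestricted model. It need not be efficient when the graph imposes equality constraints on $p$.

\subsection{Reduction to the Proximal g-Formula}

\begin{proposition}\label{prop:prox}
Suppose $\psi$ has a representation with $g_4=0$. There is a known randomized map $O\mapsto(Z,W,A,Y)$, with $A$ binary and $Y$ bounded, such that for each $P$ the bridge equations
\[
\E_P[Y-h^*(W)\mid Z,A=1]=0,\qquad \E_P[Aq^*(Z)\mid W]=1
\]
have square-integrable solutions, and $\psi(P)=\E_P[h^*(W)]=\E_P[AYq^*(Z)]$.
\end{proposition}

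These are the observed-data equations for the proximal counterfactual mean under $A=1$ \citep{cui}. We do not assert a latent confounder for the synthetic variables. The proposition applies to all the functionals of Theorems \ref{thm:yes} and \ref{thm:rational}. Front-door and napkin effects, for example, are proximal g-formulas after each observation is randomized separately.

\section{CONCLUSION}

On a smoothness ball, the class of \citet{gyst} contains all functionals with a Lipschitz IF and a quadratic remainder exactly when $s>d$. Above this threshold, the statistical content of a doubly robust representation lies in the further assumptions made on its nuisance functions, such as variation independence or membership in a given kernel space. At and below the threshold, the existence of a representation is itself a restriction. Identified causal effects meet that restriction at every smoothness level. Choosing among the representations of a given effect, so that its nuisance functions are easy to learn, is a question we have not addressed.

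\newpage
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}
\appendix

\section{AUXILIARY RESULTS}

Throughout, $r=\lfloor s\rfloor+1$. The letter $K$ denotes constants that may change between occurrences and do not depend on $P$ or on the resolution level.

\begin{lemma}\label{lem:cells}
Divide $[0,1]^d$ into $m^d$ equal cubes, with $m\ge r$. If all cell averages of $f$ are at most $a$ in absolute value, then $\|f\|_\infty\le K(a+[f]_sm^{-s})$.
\end{lemma}

\begin{proof}
Every point lies in a cubic block of $r^d$ cells. On that block, $f$ is within $[f]_s(r/m)^s$ of a polynomial of degree less than $r$. Such a polynomial is determined by its $r^d$ cell averages: in one variable, $r$ vanishing averages give $r$ roots, and the general case is a tensor product. The largest absolute cell average is therefore a norm on these polynomials. It is equivalent to the supremum norm on the block, with constants independent of $m$ by scaling.
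\end{proof}

Now fix a representation on $\cP_s$, and write $\E_\mu$ for expectation when $O\sim\mu$. Under $\E_\mu$, form the Hilbert space $L_2(V_h)\oplus L_2(V_q)$, with elements $\omega=(h,q)$. For a bounded function $z(O)$, define a self-adjoint operator $M(z)$ and a vector $b(z)$ by
\[
\ip{M(z)\omega}{\omega'}=\E_\mu[zg_1(hq'+h'q)],\qquad \ip{b(z)}{\omega}=\E_\mu[z(g_3h+g_2q)].
\]
Both are linear in $z$, with norm at most $G_0\|z\|_\infty$ for some $G_0>0$. Equations \eqref{eq:mom} read $M(p)\omega+b(p)=0$. By \eqref{eq:bias}, all solutions give the value $\psi(P)$. Let $\omega_p$ be the solution of least norm. Then \eqref{eq:bias} becomes
\begin{equation}\label{eq:quad}
\psi(p)=\E_P[\phi(V;\omega)]-\tfrac12\ip{M(p)(\omega_p-\omega)}{\omega_p-\omega}\qquad\text{for all }\omega.
\end{equation}

\begin{lemma}\label{lem:baire}
If $\mathcal S\subset\cP_s$ is nonempty and compact in the supremum norm, then the restriction of $p\mapsto\omega_p$ to $\mathcal S$ has a point of continuity.
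\end{lemma}

\begin{proof}
If $p_n\to p$, then $M(p_n)\to M(p)$ and $b(p_n)\to b(p)$ in norm. Hence every weak subsequential limit of $\omega_{p_n}$ solves the equation at $p$. It follows that $p\mapsto\|\omega_p\|$ is lower semicontinuous. It is also finite, so by Baire's theorem it has a continuity point $p_*\in\mathcal S$. If $p_n\to p_*$ in $\mathcal S$, every weak subsequential limit is a solution of norm at most $\|\omega_{p_*}\|$, and so equals $\omega_{p_*}$. Weak convergence and convergence of norms give strong convergence.
\end{proof}

\section{PROOFS}

\begin{proof}[Proof of Theorem \ref{thm:yes}]
Say that a function $\Lambda(P,P')$ has \emph{cost} at most $N$ if
\begin{equation}\label{eq:cost}
\Lambda(P,P')=\ip{(G_P-G_{P'})u_P}{v_{P'}},\qquad G_P=\E_P[G(O)].
\end{equation}
Here the $G(o)$ are weakly measurable contractions on a separable real Hilbert space, $u_P$ and $v_P$ are continuous in $p$, and $\sup_P\|u_P\|\cdot\sup_P\|v_P\|\le N$. Changing the sign of $\Lambda$ preserves the cost. So does exchanging its arguments, by passing to $-G(o)^*$. Costs are countably subadditive: rescale each pair so that both suprema are at most $\sqrt N$, and take a direct sum.

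Steps 1 and 2 show that $\psi(P)-\psi(P')$ has finite cost. Steps 3 and 4 turn this into a representation.

\medskip\noindent{\bf Step 1: a multiscale expansion.}
For $j\ge1$, put $m_j=r2^j$, $k_j=m_j^d$ and $\epsilon_j=m_j^{-s}$, and divide the cube into $k_j$ equal cells. Let $e_j(o)\in\R^{k_j}$ be $k_j/\epsilon_j$ times the indicator vector of the cell containing $o$. Thus $\E_P[e_j]$ lists the cell averages of $p/\epsilon_j$.

Fix a real Schwartz function $\chi$ with $\int\chi^2=1$ and Fourier transform supported in $[-1,1]$. Let $\theta_j=\E_P[e_j]+\eta_j$, where all coordinates of all the $\eta_j$ are independent with density $\chi^2$. By Lemma \ref{lem:cells}, $\cP_s$ has a countable dense subset. Let $\hat P_j=\hat P_j(\theta_j)$ be its first element for which $\|\theta_j-\E_{\hat P_j}[e_j]\|_\infty$ is within $1$ of the infimum over $\cP_s$. This rule is measurable and does not depend on $P$. Lemma \ref{lem:cells} gives $\|\hat p_j-p\|_\infty\le K\epsilon_j(1+\|\eta_j\|_\infty)$. Since $\chi^2$ has all moments, for any fixed $\alpha>0$,
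\begin{equation}\label{eq:hist}
\big(\E\|\hat p_j-p\|_\infty^4\big)^{1/4}\le K\bar\epsilon_j,\qquad \bar\epsilon_j=\epsilon_jk_j^\alpha.
\end{equation}
Because $s\gamma>d$, we can choose $\alpha$ so small that
\begin{equation}\label{eq:sum}
\sum_j\Big(\bar\epsilon_j^{\,\gamma}+\frac{k_j}{\epsilon_j}\bar\epsilon_j^{\,1+\gamma}\Big)<\infty.
\end{equation}
Set $f_j=D_{\hat P_j}-D_{\hat P_{j-1}}$, with $D_{\hat P_0}=0$. This is a function of $o$ and of $\theta=(\theta_{j-1},\theta_j)$, where the first block is absent if $j=1$. Let $\Delta_j(P)$ be its expectation over $\theta$ and an independent $O\sim P$. The partial sums telescope, so \eqref{eq:orth} and \eqref{eq:hist} give $\psi=\sum_j\Delta_j$.

\medskip\noindent{\bf Step 2: the cost of one level.}
Fix $j$ and work in $L_2(d\theta)$. Let $S_x$ be translation by $x$, and let $\chi_\circ$ be the product of copies of $\chi$ over the coordinates of $\theta$. With $e=(e_{j-1},e_j)$, put
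\[
x_P=\E_P[e],\quad \chi_P=S_{x_P}\chi_\circ,\quad F_P(\theta)=\E_P[f_j(\theta,O)],\quad w(\theta)=\sup_o|f_j(\theta,o)|.
\]
The density of $\theta$ is $\chi_P^2$, so $\Delta_j(P)=\ip{F_P\chi_P}{\chi_P}$. By \eqref{eq:orth} and \eqref{eq:hist},
\[
\|w\chi_P\|\le K\bar\epsilon_j^{\,\gamma},\qquad \|F_P\chi_P\|\le K\bar\epsilon_j^{\,1+\gamma}.
\]
For $j=1$ these bounds hold because the $D_P$ are uniformly bounded. Define $\Lambda(P,P')=\ip{F_P\chi_P}{\chi_P-\chi_{P'}}$. Then
\[
\Delta_j(P)-\Delta_j(P')=\ip{(F_P-F_{P'})\chi_P}{\chi_{P'}}+\Lambda(P,P')-\Lambda(P',P).
\]
The first term has cost at most $K\bar\epsilon_j^{\,\gamma}$. To see this, take $u_P=w\chi_P$, $v_P=\chi_P$, and let $G(o)$ be multiplication by $f_j(\cdot,o)/w$, with $0/0=0$.

For $\Lambda$, let $B(x)$ be the operator that projects onto functions with Fourier support in the cube $[-1,1]^{\dim\theta}$ and then applies $-x\cdot\nabla$. It is linear in $x$, commutes with translations, and has norm at most $\sum_i|x_i|$. Differentiating $S_{tx_P+(1-t)x_{P'}}\chi_\circ$ in $t$ gives
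\[
\Lambda(P,P')=\int_0^1\big\langle B(x_P-x_{P'})^*S_{-tx_P}(F_P\chi_P),\ S_{(1-t)x_{P'}}\chi_\circ\big\rangle\,dt.
\]
Since $\|B(e(o))\|\le2k_j/\epsilon_j$, this has the form \eqref{eq:cost} on $L_2(dt\,d\theta)$, with cost at most $K(k_j/\epsilon_j)\bar\epsilon_j^{\,1+\gamma}$. All the vectors used are continuous in $p$, because translations are strongly continuous and $f_j$ is bounded. By \eqref{eq:sum}, there are $G,u,v$ on some Hilbert space $H$ with
\begin{equation}\label{eq:fact}
\psi(P)-\psi(P')=\ip{(G_P-G_{P'})u_P}{v_{P'}}.
\end{equation}

\medskip\noindent{\bf Step 3: two linear equations.}
Define the bounded, continuous families
\[
\bh_P=(1,\psi(P),u_P,G_Pu_P),\qquad \bq_P=(\psi(P),v_P).
\]
Let $\mathbb X$ be the closed linear span of the $\bh_P$. Define $C(o):\mathbb X\to\R\oplus H$ by
\[
C(o)(t,t',u,u')=(t,\ u'-G(o)u),
\]
so that $\|C(o)\|\le2$, and put $C_P=\E_P[C(O)]$. Let $\mathbf b=(1,0)$, and let $\mathbf a\in\mathbb X$ represent the second coordinate on $\mathbb X$. By \eqref{eq:fact},
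\[
\ip{C_{P'}\bh_P}{\bq_{P'}}=\psi(P')+\ip{(G_P-G_{P'})u_P}{v_{P'}}=\psi(P)=\ip{\mathbf a}{\bh_P}.
\]
This holds for every $P$, and the $\bh_P$ span $\mathbb X$. Together with a direct computation of $C_P\bh_P$, we obtain
\begin{equation}\label{eq:lin}
C_P\bh_P=\mathbf b,\qquad C_P^*\bq_P=\mathbf a,\qquad \ip{\mathbf a}{\bh_P}=\psi(P).
\end{equation}

\medskip\noindent{\bf Step 4: Gaussian noise.}
Embed both spaces in $\ell_2$, and extend $C(o)$ by zero. Let $\xi,\xi'$ be independent sequences of standard normal variables, and set
\[
V_h=\xi,\qquad V_q=\tfrac12C(O)\xi+\big(I-\tfrac14C(O)C(O)^*\big)^{1/2}\xi'.
\]
Each coordinate is an almost surely convergent series, as is $\ip{x}{V_h}=\sum_ix_iV_{h,i}$ for $x\in\ell_2$. Given $O$, each of $V_h$ and $V_q$ is a standard normal sequence, so each is independent of $O$. Gaussian conditioning given $O$, followed by averaging over $O$, gives
\[
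\E_P[\ip{x}{V_h}\mid V_q]=\tfrac12\ip{C_Px}{V_q},\qquad
\E_P[\ip{y}{V_q}\mid V_h]=\tfrac12\ip{C_P^*y}{V_h}.
\]
With $w_h=1+|\ip{\mathbf a}{V_h}|$ and $w_q=1+|\ip{\mathbf b}{V_q}|$, define
\begin{gather*}
g_1=-\frac{2}{w_hw_q},\qquad g_2=\frac{\ip{\mathbf b}{V_q}}{w_q},\qquad g_3=\frac{\ip{\mathbf a}{V_h}}{w_h},\qquad g_4=0,\\
h_P=w_h\ip{\bh_P}{V_h},\qquad q_P=w_q\ip{\bq_P}{V_q}.
\end{gather*}
The $g_i$ are bounded. Equations \eqref{eq:lin} give \eqref{eq:mom}, and $\E_P[\phi]=\E_P[g_3h_P]=\psi(P)$. Gaussian moment bounds give the uniform moments and regularity.

Finally, by \eqref{eq:if} and \eqref{eq:orth}, both $\E[\phi\mid O]$ and $D_P$ represent the derivative of $\psi$ in every direction $p'-p$. They have the same mean under $P$, and hence under every $P'\in\cP_s$. The linear span of $\cP_s$ contains all smooth functions, so they agree almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:no}]
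We construct a tree of densities, define $\psi$ along it, and rule out a representation.

\medskip\noindent{\bf Step 1: the tree.}
Fix a smooth $\varphi$ supported in $(0,1)^d$, with $\int\varphi=0$ and $\|\varphi\|_\infty=1$. Put $\kappa=\|\varphi\|_1/16$, and choose an integer $m\ge2$ with $m^{-s}(1+3\kappa)\le\kappa$. For a small $c>0$, set
\[
k_j=m^{jd},\qquad \epsilon_j=c\,m^{-js},\qquad \delta_j=\kappa\epsilon_j.
\]
For $\tau\in\{\pm1\}^{k_j}$, let $\varphi_{j,\tau}(o)=\sum_i\tau(i)\varphi(m^jo-i)$, where $i$ runs over $\{0,\dots,m^j-1\}^d$.

A maximal packing and Hoeffding's inequality give a set $S_j\subset\{\pm1\}^{k_j}$ with pairwise Hamming distances at least $k_j/4$ and with $|S_j|\ge e^{k_j/8}$. The polynomials of degree at most $n_j=\lfloor k_j/100\rfloor$ on $\{\pm1\}^{k_j}$ form a space of dimension at most $(100e)^{k_j/100}<e^{k_j/8}$. Hence there is $\lambda_j:S_j\to\R$ such that
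\begin{equation}\label{eq:lambda}
\sum_\tau|\lambda_j(\tau)|=1,\qquad \sum_\tau\lambda_j(\tau)Q(\tau)=0\quad\text{whenever }\deg Q\le n_j.
\end{equation}

For a finite or infinite sequence $\bt=(\tau_1,\tau_2,\dots)$ with $\tau_j\in S_j$, put $p_\bt=1+\sum_j\epsilon_j\varphi_{j,\tau_j}$. On a cube of side $\ell$, replace the terms with $m^j\ell\le1$ by their Taylor polynomials of degree $r-1$, and drop the others. The error is at most $K\sum_j\epsilon_j\min\{(m^j\ell)^r,1\}\le Kc\,\ell^s$, with $K$ independent of $c$. So all the $p_\bt$ lie in $\cP_s$ when $c$ is small.

To a sequence $\bt$ of length $j\ge1$, attach an inner and an outer closed $L_1$ ball around $p_\bt$, of radii $\delta_j$ and $3\delta_j$. Siblings are at distance at least $\epsilon_j\|\varphi\|_1/2=8\delta_j$, so their outer balls are disjoint. The outer ball of a child lies in the inner ball of its parent, because $\epsilon_{j+1}+3\delta_{j+1}\le\delta_j$. The shells between inner and outer balls are therefore pairwise disjoint over the whole tree.

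\medskip\noindent{\bf Step 2: the functional.}
Let $\rho(x)=\sqrt{1+x^2}$. Let $\beta$ be smooth, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Define
\[
N_\bt(p)=\int\rho\Big(\frac{p-p_\bt}{\delta_j}\Big)d\mu,\qquad
\psi(p)=\sum_{j\ge1}\ \sum_{\bt=(\tau_1,\dots,\tau_j)}\delta_j^{1+\gamma}\,\sgn\lambda_j(\tau_j)\,\beta(N_\bt(p)).
\]
Since $|x|\le\rho(x)\le1+|x|$, the factor $\beta(N_\bt)$ is $1$ on the inner ball and $0$ off the outer ball, and $\beta'(N_\bt)$ vanishes off the shell. In particular, for infinite $\bt$,
\begin{equation}\label{eq:values}
\psi(p_\bt)=\sum_j\delta_j^{1+\gamma}\sgn\lambda_j(\tau_j).
\end{equation}
Apart from the factor $\sgn\lambda_j(\tau_j)$, the gradient of one term is
\[
\Gamma_\bt(p)=\delta_j^\gamma\,\beta'(N_\bt(p))\,\rho'\big((p-p_\bt)/\delta_j\big).
\]
As $|\rho'|,|\rho''|\le1$, in both the $L_2$ norm and the supremum norm we have
\[
\|\Gamma_\bt(p)-\Gamma_\bt(p')\|\le K\min\{\delta_j^\gamma,\ \delta_j^{\gamma-1}\|p-p'\|\}\le K\|p-p'\|^\gamma.
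\]
The gradient of level $j$ is bounded by $K\delta_j^\gamma$, which is summable, so $\psi$ may be differentiated term by term along segments. At any $p$, at most one $\Gamma_\bt(p)$ is nonzero. The gradient $\Gamma$ of $\psi$ is therefore bounded and satisfies $\|\Gamma(p)-\Gamma(p')\|\le2K\|p-p'\|^\gamma$. Integrating along segments gives \eqref{eq:orth} in both norms, with $D_P=\psi(p)+\Gamma(p)-\E_P[\Gamma(p)]$.

\medskip\noindent{\bf Step 3: there is no representation.}
Suppose there is one. The set of $p_\bt$ with $\bt$ infinite is compact. Let $p_*$, with sequence $(\tau_1^*,\tau_2^*,\dots)$, be a continuity point from Lemma \ref{lem:baire}. For large $j$ and $\tau\in S_j$, replace the $j$th entry of this sequence by $\tau$. The resulting density is $p_\tau=p_*+z_\tau$, where $z_\tau=\epsilon_j(\varphi_{j,\tau}-\varphi_{j,\tau_j^*})$ is affine in $\tau$ and $\|z_\tau\|_\infty\le2\epsilon_j$. Put $u_\tau=\omega_{p_\tau}-\omega_{p_*}$. Then $\max_\tau\|u_\tau\|\to0$ as $j\to\infty$.

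By \eqref{eq:lambda} and \eqref{eq:values}, $\sum_\tau\lambda_j(\tau)\psi(p_\tau)=\delta_j^{1+\gamma}$. Apply \eqref{eq:quad} with $\omega=\omega_{p_*}$. Its first term is affine in $\tau$, so
\begin{equation}\label{eq:gap}
2\delta_j^{1+\gamma}=\Big|\sum_\tau\lambda_j(\tau)\ip{M(p_\tau)u_\tau}{u_\tau}\Big|.
\end{equation}
The vector $y_\tau=M(p_\tau)u_\tau=-b(z_\tau)-M(z_\tau)\omega_{p_*}$ is affine in $\tau$ and has norm at most $K\epsilon_j$. For $T>0$, let
\[
f_T(x)=\int_0^T(1-t/T)\sin(tx)\,dt,\qquad\text{so that}\qquad x=x^2f_T(x)+\frac{\sin(Tx)}{T}.
\]
The spectral theorem gives
\begin{equation}\label{eq:filter}
\big|\ip{M(p_\tau)u_\tau}{u_\tau}-\ip{f_T(M(p_\tau))y_\tau}{y_\tau}\big|\le\|u_\tau\|^2/T.
\end{equation}

On the complexified space, expand $\exp\{\pm it(M(p_*)+M(z_\tau))\}$ in powers of $M(z_\tau)$ by iterating Duhamel's formula. Since $\exp\{itM(p_*)\}$ is unitary, the term of order $l$ has norm at most $(2G_0\epsilon_jt)^l/l!$. Hence $\ip{f_T(M(p_\tau))y_\tau}{y_\tau}=\sum_{l\ge0}Q_l(\tau)$, where $Q_l$ is a polynomial of degree at most $l+2$ and
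\[
|Q_l(\tau)|\le K\epsilon_j^2T\,(2G_0\epsilon_jT)^l/l!.
\]
Choose $T=k_j/(800G_0\epsilon_j)$. The terms with $l\le n_j-2$ are annihilated by $\lambda_j$. The others sum in absolute value to at most
\[
K\epsilon_jk_j\sum_{l\ge n_j-1}\frac{(k_j/400)^l}{l!}\le K\epsilon_jk_j\,2^{1-n_j}e^{k_j/200}\le K\epsilon_jk_je^{-k_j/1000}.
\]
Combining this with \eqref{eq:gap} and \eqref{eq:filter},
\[
2\delta_j^{1+\gamma}\,\frac{k_j}{\epsilon_j}\le800G_0\max_\tau\|u_\tau\|^2+Kk_j^2e^{-k_j/1000}\longrightarrow0.
\]
The left side equals $2\kappa^{1+\gamma}c^\gamma m^{j(d-s\gamma)}$, which is bounded away from zero when $s\gamma\le d$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:same}]
By Lemma \ref{lem:baire}, we can shrink and reparametrize the segment so that $p_t=p+tz$ for $t\in[0,1]$, and the least-norm solutions $(h_t,q_t)$ have bounded norms. Write $X=V_h=V_q$ and $w_t=\E_\mu[p_tg_1\mid X]$, which is affine in $t$. Subtracting equations \eqref{eq:mom} at $0$ from those at $t$ gives
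\[
w_t(h_t-h_0)=-t\alpha,\qquad w_t(q_t-q_0)=-t\alpha',
\]
where $\alpha=\E_\mu[z(g_1h_0+g_2)\mid X]$ and $\alpha'=\E_\mu[z(g_1q_0+g_3)\mid X]$. With $0/0=0$, it follows that $\E_\mu[\alpha^2/w_t^2]\le K$ for $t\in[1/2,1]$. Integrating over $t$ shows that, almost surely on $\{\alpha\ne0\}$, the affine function $w_t$ has no zero in $[1/2,1]$. On this event $w_{3/4+u}=w_{3/4}(1+u\lambda)$ for a real variable $\lambda$ with $|\lambda|\le4$. By \eqref{eq:bias}, for $t=3/4+u$ with $|u|<1/4$,
\[
\psi(p_t)=\E_{P_t}[\phi(V;q_0,h_0)]-t^2\,\E_\mu\Big[\frac{\alpha\alpha'}{w_{3/4}}\cdot\frac{I(\alpha\ne0)}{1+u\lambda}\Big].
\]
The first term is affine in $t$, and $\alpha\alpha'/w_{3/4}$ is integrable. The last expectation extends analytically to $\mathbb C\setminus\{u\in\R:|u|\ge1/4\}$. It is bounded on the imaginary axis, where $|1+u\lambda|\ge1$. A polynomial that agrees with the right side therefore grows at most quadratically along a vertical line, and so has degree at most two.
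\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rational}]
We write the formula as an entry of an inverse matrix, and then sample that matrix.

\medskip\noindent{\bf Step 1: formulas as operators.}
Call an operator on $L_2(\pi)$ \emph{elementary} if it multiplies by a known bounded function, multiplies by a leaf $p(t_{i_1},\dots,t_{i_d})$, or integrates out a set of variables. Let $E_i$ integrate out $t_i$. For a subformula $F$, let $E_F$ integrate out all the variables bound within $F$, and put $N_F=FE_F$. If $F$ is a leaf, then $N_F$ is elementary. By the naming convention, $E_F$ commutes with multiplication by $F$ and by any disjoint subformula $F'$. Therefore
\begin{align*}
N_{FF'}&=N_FN_{F'},& N_{F+F'}&=N_FE_{F'}+N_{F'}E_F,\\
N_{\int F\,dt_i}&=E_iN_FE_i,& N_{1/F}&=(N_F+I-E_F)^{-1}E_F,
\end{align*}
where $(N_F+I-E_F)^{-1}=F^{-1}E_F+I-E_F$. Call an operator \emph{tame} if it and its adjoint are bounded on $L_2$ and $L_\infty$, uniformly over $\cP^c$. Every subformula is bounded above and away from zero, so all the operators above are tame.

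\medskip\noindent{\bf Step 2: linearization.}
Call $T$ \emph{realizable} if $T=\alpha^\top\bA^{-1}\beta$, where $\alpha,\beta$ are fixed real vectors and $\bA$ is a square matrix of fixed multiples of elementary operators whose inverse has tame entries. Consider
\[
\begin{pmatrix}I&-T\\0&I\end{pmatrix},\qquad
\begin{pmatrix}\bA&0\\0&\bA'\end{pmatrix},\qquad
\begin{pmatrix}\bA&-\beta\alpha'^\top\\0&\bA'\end{pmatrix},\qquad
\begin{pmatrix}\bA&\beta\\-\alpha^\top&0\end{pmatrix}.
\]
The first realizes an elementary $T$, and the second realizes a sum. The third realizes a product, since its inverse has upper right block $\bA^{-1}\beta\alpha'^\top\bA'^{-1}$. In the fourth, the Schur complement of $\bA$ is $T$. So if $T^{-1}$ is tame, this matrix has a tame inverse with last diagonal entry $T^{-1}$.

By induction, the whole formula satisfies $N_F=\alpha^\top\bA_p^{-1}\beta$, for a $J\times J$ matrix with $J$ linear in its length. Regarding $\beta$ as a vector of constant functions, we have $\psi(P)=\ip{r_0}{N_F1}=\ip{\alpha r_0}{\bA_p^{-1}\beta}$.

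\medskip\noindent{\bf Step 3: sampling.}
Let $J_*=J^2+J$. Choose uniformly among the $J^2$ pairs $(i,l)$ and the $J$ single indices $i$. For a single index, draw $t\sim\pi$ and set
\[
V_q=V_h=(i,t),\qquad g_1=0,\qquad g_2=J_*\beta_i,\qquad g_3=J_*\alpha_ir_0(t).
\]
For a pair, write the $(i,l)$ entry of $\bA_p$ as $aT$, with $T$ elementary. Set $V_q=(i,t')$, $V_h=(l,t)$ and $g_2=g_3=0$, with $t,t',g_1$ chosen as follows.
\begin{itemize}
\item If $T$ multiplies by a known $f$, draw $t=t'\sim\pi$ and set $g_1=-J_*af(t)$.
\item If $T$ integrates out some variables, draw $t\sim\pi$, redraw those variables to obtain $t'$, and set $g_1=-J_*a$.
\item If $T$ multiplies by $p(t_{i_1},\dots,t_{i_d})$, copy these variables from $O$, draw the rest from $\pi$, and set $t'=t$ and $g_1=-J_*a$.
\end{itemize}
With $g_4=0$, this gives
\[
\E_P[g_1qh]=-\ip{\bA_ph}{q},\qquad \E_P[g_2q]=\ip{\beta}{q},\qquad \E_P[g_3h]=\ip{\alpha r_0}{h}.
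\]
The densities of $V_q$ and $V_h$, relative to counting measure times $\pi$, are uniformly bounded above and below. Moreover, $\E_P[g_1h\mid V_q]$ is $-\bA_ph$ divided by the density of $V_q$, and likewise for the adjoint. Equations \eqref{eq:mom} are thus $\bA_ph=\beta$ and $\bA_p^*q=\alpha r_0$, and their solutions give the value $\psi(P)$. Tameness of $\bA_p^{-1}$ yields uniqueness, boundedness and well-posedness. Regularity follows from $\bA_p^{-1}-\bA_{p'}^{-1}=\bA_p^{-1}(\bA_{p'}-\bA_p)\bA_{p'}^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prox}]
By rescaling $h$, we may assume $|g_1|,|g_3|\le1$. Draw a fair coin $A\in\{0,1\}$ and a fair sign $S_q$, independently of each other and of $V$. Then draw a sign $S_h$ with conditional mean $-g_1(V)S_q$ if $A=1$, and $g_3(V)$ if $A=0$. Set
\begin{gather*}
Z=(V_q,S_q),\qquad W=(V_h,S_h),\qquad Y=2AS_qg_2(V),\\
h^*(W)=2S_hh_P(V_h),\qquad q^*(Z)=2+S_qq_P(V_q).
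\end{gather*}
Then $\E_P[Y-h^*\mid Z,A=1]=2S_q\E_P[g_2+g_1h_P\mid V_q]=0$. Every bounded function of $W$ has the form $f(V_h)+S_hf'(V_h)$, and
\[
\E_P[Aq^*f]=\E_P[f],\qquad
\E_P[Aq^*S_hf']=-\tfrac12\E_P[g_1q_Pf']=\tfrac12\E_P[g_3f']=\E_P[S_hf'].
\]
Hence $\E_P[Aq^*\mid W]=1$. Finally, $\E_P[h^*]=\E_P[g_3h_P]$ and $\E_P[AYq^*]=\E_P[g_2q_P]$. Both equal $\psi(P)$ by \eqref{eq:bias}.
\end{proof}

\end{document}
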